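# Super-Resolution via Sparsity Constraints at and near the Critical Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure on a lattice of span $\Delta<1/2$, with at most $R$ atoms in each half-open interval of length $R$, is to be recovered from its Fourier transform on $[-\Omega,\Omega]$, observed with noise of $L_2$-norm $\epsilon$. Donoho bounded the minimax error by $\beta(R,\Omega)\Delta^{-4R-1}\epsilon$ for $\Omega>4\pi$. Put $M=\lceil R/\Delta\rceil$ and $\Omega_c=2\pi R/(M\Delta)$. We determine the minimax $l_2$ error to within a factor $C^R$, with $C$ absolute, on the whole range $\Omega_c<\Omega\le\pi/\Delta$. For fixed $R$ and $\Delta$ it diverges like $(\Omega-\Omega_c)^{-(1/2-1/M)}$, so the critical exponent depends on the lattice. At $\Omega=\Omega_c$, stable recovery in $l_p$ is possible exactly when $p>M$. If the total variation is also at most one, the minimax $l_2$ error at $\Omega_c$ has order $\epsilon^{M/(2M-2)}$ as $\epsilon\to0$. The upper bounds come from completing the support to the zero set of an entire function in $M$ ways and averaging the resulting interpolants.

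**Key Words and Phrases.** Super-resolution. Rayleigh index. Optimal recovery. Critical density. Ingham inequalities. Entire functions of exponential type. Herglotz representation.

## 1 Introduction

Let $\mu=\sum_k\alpha_k\delta_{k\Delta}$ have real, absolutely summable coefficients. We are given the data
$$\hat\mu(\omega)+\zeta(\omega),\qquad|\omega|\le\Omega,$$
where $\hat\mu(\omega)=\int e^{-i\omega t}d\mu(t)$. Write $\|\cdot\|_{[\Omega]}$ for the norm of $L_2[-\Omega,\Omega]$. All that is known about the noise is $\|\zeta\|_{[\Omega]}\le\epsilon$, where $\epsilon>0$.

For a discrete measure $\nu$, let $\nu_1^*\ge\nu_2^*\ge\cdots$ be the absolute values of its atoms, padded with zeros if necessary, and let $\|\nu\|_p$ be the $l_p$ norm of this sequence. If $\mu$ is known to lie in a class $\mathcal M$, the minimax error is
$$E_p^*(\epsilon;\mathcal M,\Omega)=\inf_{\tilde\mu}\ \sup_{\mu\in\mathcal M}\ \sup_{\|\zeta\|_{[\Omega]}\le\epsilon}\|\tilde\mu(\hat\mu+\zeta)-\mu\|_p .$$
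Recovery is *stable in $l_p$* if this is at most a constant multiple of $\epsilon$.

### 1.1 The Nyquist threshold $\Omega\ge\pi/\Delta$

For $\Omega\ge\pi/\Delta$, Parseval's relation gives stable recovery in $l_2$ of every lattice measure. Below that frequency some prior information is needed. Donoho [8] proposed a bound on the local number of atoms.

**Definition 1.** For an integer $R\ge1$, the class $\mathcal S(R,\Delta)$ consists of the measures $\mu$ as above with at most $R$ atoms in every interval $[t,t+R)$.

This is the condition "Rayleigh index at most $R$" in the fixed-window form that appears in the abstract of [8] and in the proof of its Lemma 2. (Definition 1 of [8] is phrased with a minimum over window lengths; here the window is fixed.) The further requirement in [8] that the support have upper density less than one affects none of the moduli below, since summable measures can be approximated by finitely supported ones.

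The main theorem of [8] gives $E_2^*\le \mathrm{Const}(R,\Omega)\,\Delta^{-4R-1}\epsilon$ on this class when $\Omega>4\pi$. It is accompanied by a lower bound of order $\Delta^{1-2R}\epsilon$.

### 1.2 The density threshold $\Omega>\Omega_c$

Set
$$M=\lceil R/\Delta\rceil,\qquad \Omega_c=\frac{2\pi R}{M\Delta}.$$
Definition 1 says that at most $R$ of any $M$ consecutive sites are occupied. If $\Delta\ge1/2$, then $M\le 2R$, every summable lattice measure is a difference of two members of the class, and nothing is gained. So we assume $\Delta<1/2$ throughout. Then
$$M\ge2R+1,\qquad R\le M\Delta<3R/2,\qquad 4\pi/3<\Omega_c\le2\pi,$$
and $\Omega_c=2\pi$ whenever $R/\Delta$ is an integer.

The difference of two members of the class can have support of density $\Omega_c/\pi$. Beurling's interpolation theory [5] therefore identifies $\Omega_c$ as the threshold for stability. It does not say how fast stability is lost as $\Omega\downarrow\Omega_c$, or how much survives at $\Omega_c$. We answer both questions.

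### 1.3 Earlier stability bounds

1. In the published version [9] of [8], the exponent $4R+1$ is lowered to $2R+1$. Morgenshtern and Candès [17] obtain the exponent $2R$ by convex programming for nonnegative sources, under a regularity condition of the same kind.

2. Demanet and Nguyen [7] obtain the sharp exponent $2k-1$ for measures with $k$ atoms in all, when the super-resolution factor is large. For finitely many clustered nodes, sharp powers of the separation are given in [3, 4, 14]. Li [13] works under a local density condition, and Chen, Lin and Zhang [6] weaken the separation required between clusters. These results keep the bandwidth away from the critical value.

3. Baiocchi, Komornik and Loreti [2] prove Ingham–Beurling inequalities for divided differences of exponentials, at every bandwidth above the critical one. In substance this gives the exponent $2R-1$ for fixed $\Omega>2\pi$. It does not give the order of the constant near the threshold.

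4. For separated nodes, the Beurling–Selberg method bounds the noise amplification by the inverse square root of the excess bandwidth [1, 15]. At the critical bandwidth the $l_2$ inequality fails [10, 18], although each single coefficient remains controlled [11, 16].

We therefore claim no novelty for the power $\Delta^{1-2R}$ or for the location of the threshold. What is new, to our knowledge, is the sharp dependence on $\Omega$, uniformly in $\Delta$, and the description of the endpoint.

### 1.4 Theoretical results

The letters $C,c$ denote positive absolute constants. We write $a\lesssim b$ if $a\le C^Rb$, and $a\approx b$ if $a\lesssim b\lesssim a$.

**Definition 2.** The *modulus of continuity* of a class $\mathcal M$ is
$$\Lambda_p(\epsilon;\mathcal M,\Omega)=\sup\{\|\mu_1-\mu_2\|_p:\ \mu_1,\mu_2\in\mathcal M,\ \|\hat\mu_1-\hat\mu_2\|_{[\Omega]}\le\epsilon\}.$$

The following standard fact reduces the minimax problem to this modulus.

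**Lemma 1.** *For $1\le p\le\infty$,*
$$\tfrac12\Lambda_p(2\epsilon;\mathcal M,\Omega)\le E_p^*(\epsilon;\mathcal M,\Omega)\le\Lambda_p(2\epsilon;\mathcal M,\Omega).$$

For $X\ge1$ define
$$\Theta_M(X)=X^{\frac12-\frac1M}\left(\frac1M+\frac1{1+\log X}\right)^{1/2}.$$
Our main result is the following.

**Theorem 1.** *Let $R\ge1$ be an integer, $0<\Delta<1/2$, and $\Omega_c<\Omega\le\pi/\Delta$. Then*
$$\Lambda_2(\epsilon;\mathcal S(R,\Delta),\Omega)\ \approx\ \Omega^{-1/2}\,(\Omega\Delta)^{1-2R}\ \Theta_M\!\left(\frac{\Omega}{\Omega-\Omega_c}\right)\epsilon .$$

At the threshold, one sequence describes the worst possible error.

**Theorem 2.** *Let $R\ge1$ be an integer and $0<\Delta<1/2$.*

*a. For each $n\ge1$,*
$$\sup\{(\mu_1-\mu_2)^*_n:\ \mu_i\in\mathcal S(R,\Delta),\ \|\hat\mu_1-\hat\mu_2\|_{[\Omega_c]}\le\epsilon\}\ \approx\ \Delta^{1-2R}\,n^{-1/M}\,\epsilon .$$

*b. For $1\le p\le\infty$,*
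$$\Lambda_p(\epsilon;\mathcal S(R,\Delta),\Omega_c)\approx\Delta^{1-2R}\,\big\|(n^{-1/M})_{n\ge1}\big\|_{l_p}\,\epsilon .$$
*Thus recovery at $\Omega_c$ is stable in $l_p$ if and only if $p>M$.*

*c. If $0<\Omega<\Omega_c$, then $\Lambda_p(\epsilon;\mathcal S(R,\Delta),\Omega)=\infty$ for every $p$.*

A bound on the total variation restores a weaker form of $l_2$ stability.

**Theorem 3.** *Let $R\ge1$ be an integer, $0<\Delta<1/2$, and $\mathcal S_1=\{\mu\in\mathcal S(R,\Delta):\|\mu\|_1\le1\}$. There are positive constants $b_1,b_2$, depending on $R$ and $\Delta$, such that for $0<\epsilon\le1$,*
$$b_1\,\epsilon^{M/(2M-2)}\le\Lambda_2(\epsilon;\mathcal S_1,\Omega_c)\le b_2\,\epsilon^{M/(2M-2)} .$$

All three theorems remain true when the classes are restricted to nonnegative measures. Sections 2–5 develop the upper bounds and Section 6 the lower bounds. Section 7 deduces the theorems, and Section 8 proves the lemmas of Section 2.

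### 1.5 Interpretation of the results

Theorem 1 splits the noise amplification into two factors. The factor $\Omega^{-1/2}(\Omega\Delta)^{1-2R}$ is the cost of resolving one cluster. The factor $\Theta_M$ is the cost of interaction among many clusters. In the range $\Omega>4\pi$ of [8], the second factor lies between absolute constants.

Closer to the threshold there are two regimes. Let $X=\Omega/(\Omega-\Omega_c)$. While $\log X\le M$, the second factor has order $(X/(1+\log X))^{1/2}$ and does not depend on the lattice. Once $\log X\ge M$, it has order $M^{-1/2}X^{1/2-1/M}$. For example, when $R=1$ the error diverges like $(\Omega-2\pi)^{-1/6}$ if $\Delta=1/3$, and like $(\Omega-2\pi)^{-1/4}$ if $\Delta=1/4$.

## 2 $(N,M)$-Sets and Canonical Products

We rescale so that $M$ sites fill a unit interval. Put
$$N=2R,\qquad \mathbb L=M^{-1}\mathbf Z,\qquad A=(M/N)^{N-1}.$$
Then $2\le N<M$ and $A\approx\Delta^{1-2R}$.

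**Definition 3.** An *$(N,M)$-set* is a subset of $\mathbb L$ with at most $N$ points in every interval $[t,t+1)$. An *$(N,M)$-measure* is a finite signed measure carried by such a set.

**Lemma 2.** *The dilation $t\mapsto t/(M\Delta)$ maps the differences of two members of $\mathcal S(R,\Delta)$ onto the $(N,M)$-measures.*

A *counting function* of a locally finite real multiset $Z$ is a nondecreasing function $n$ with $dn=\sum_{\lambda\in Z}\delta_\lambda$. We write $z=x+iy$, and $\{t\}$ for the fractional part of $t$. For a bounded real function $\gamma$ and $y\neq0$, let
$$U\gamma(z)=\int\gamma(t)\,\Re\left[\frac1{t-i}-\frac1{t-z}\right]dt .$$

**Lemma 3.** *a. Let $Z$ have counting function $n(t)=\kappa t+\gamma(t)$ with $\gamma$ bounded. Then*
$$G_Z(z)=\lim_{T\to\infty}\prod_{\lambda\in Z,\ |\lambda|\le T}\frac{\lambda-z}{\lambda-i}$$
*is entire with zero multiset $Z$, and $|G_Z(x+iy)|$ is nondecreasing in $|y|$. For $y\ne0$,*
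$$\log|G_Z(z)|=\pi\kappa(|y|-1)+U\gamma(z).\tag{1}$$
*In particular $U1=0$ and $(U\operatorname{sgn})(z)=2\log|z|$.*

*b. For $|y|\ge1$ we have $|U\gamma(z)|\le C\|\gamma\|_\infty\log(2+|z|)$. If $\gamma$ has a primitive bounded by $b$, then also $|U\gamma(z)|\le4b$.*

It follows that $|G_Z(z)|e^{-\pi\kappa|y|}$ grows at most polynomially in the plane. The next two lemmas bound the mean square of $e^{U\gamma}$ in terms of the oscillation of $\gamma$.

**Lemma 4.** *If $2/3\le\beta\le1$, $|v|\le\beta/2$ and $d\ge1$, then*
$$\int e^{2Uv(x+i)}\left(\frac d{d^2+x^2}\right)^{2\beta}dx\le C\,e^{2Uv(id)} .$$

Fix a length $L\ge2$; its reciprocal will be the excess bandwidth. Define
$$\rho(t)=\tfrac14\min(1,|t|/L)^{1/6}.$$

**Lemma 5.** *Let $2/3\le\beta\le1$ and $d\ge2$. Let $|\psi|\le1$ and $\operatorname{sgn}(t)\psi(t)\le\rho(t)$ on $\mathbf R$. Suppose that on $[d/2,4d]$ there is a nondecreasing function $u$ with $|\psi-u|\le\beta/2$. Then*
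$$\int_d^{2d}e^{2U\psi(x+i)}dx\le C\,(1+d/L)\,d^{2\beta}.$$

## 3 Completion of an $(N,M)$-Set

Up to a harmless error, the amount by which an $(N,M)$-set falls short of density $N$ is monotone and grows in multiples of $1/M$. This is the source of the exponent $1/M$ in the upper bounds.

**Lemma 6.** *Let $n_S$ be a counting function of an $(N,M)$-set $S$. Then, almost everywhere,*
$$n_S(t)=Nt-\Phi(t)+B(t)+\mathrm{const},$$
*where:*

*(a) $\Phi$ is a nondecreasing step function with values in a single coset of $\mathbb L$;*

*(b) $0\le\operatorname{sgn}(t)\Phi(t)\le N|t|+1/2$;*

*(c) $B$ and one of its primitives are bounded by $N$.*

**Proof.** Let $m(t)=\int_{t-1/2}^{t+1/2}n_S$ and $\phi(t)=Nt-m(t)+m(0)$. Between consecutive points of $\frac12+\mathbb L$, the derivative
$$\phi'(t)=N-\#\big(S\cap(t-\tfrac12,t+\tfrac12)\big)$$
is a constant integer in $[0,N]$. Let $\Phi(t)$ be the value of $\phi$ at a point of $\frac12+\mathbb L$ nearest to $t$. Then (a) holds. So does (b), because $\phi(0)=0$, the set $\frac12+\mathbb L$ is symmetric about $0$, and $|\Phi-\phi|\le N/(2M)<1/2$.

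Take $B=(n_S-m)+(\Phi-\phi)$. The second term has mean zero between consecutive points of $\frac12+\mathbb L$. The first equals $\sum_{s\in S}b(t-s)$, where $b(t)=(\frac12\operatorname{sgn}t-t)1_{|t|<1/2}$. Here $|b|\le1/2$, and $b$ has a primitive that is bounded by $1/8$ and vanishes for $|t|\ge1/2$. This gives (c). ∎

Now suppose $0\in S$. We delete the point $0$ and add new points to make up the shortfall. For $0\le\tau\le1$ put
$$k_\tau(t)=\operatorname{sgn}(t)\big\lfloor|\Phi(t)|+\tau\rho(t)\big\rfloor,\qquad\psi_\tau=k_\tau-\Phi .$$
The function $k_\tau$ is nondecreasing and integer valued, so it is the counting function of a multiset, the *added points*. By (b), the $j$-th added point on either side of the origin has modulus at least $(j-\frac34)/N\ge j/(4N)$. For $t\neq0$,
$$\operatorname{sgn}(t)\,\psi_\tau(t)=\tau\rho(t)-\big\{|\Phi(t)|+\tau\rho(t)\big\}.\tag{2}$$

Let $Z_\tau$ consist of $S\setminus\{0\}$ and the added points. It has a counting function equal almost everywhere to
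$$Nt-\tfrac12\operatorname{sgn}t+B(t)+\psi_\tau(t).\tag{3}$$
Define $f_\tau=G_{Z_\tau}/G_{Z_\tau}(0)$. This entire function equals $1$ at $0$ and vanishes on the rest of $S$, and $|f_\tau(z)|e^{-\pi N|y|}$ grows at most polynomially.

**Lemma 7.** $\quad|f_\tau(x+i)|\lesssim A\,|x+i|^{-1}e^{U\psi_\tau(x+i)}$.

**Proof.** By (3) and Lemma 3, it is enough to show that
$$|G_{Z_\tau}(0)|^{-1}=\prod_{\lambda\in Z_\tau}(1+\lambda^{-2})^{1/2}\lesssim A .$$
At most $N-1$ points of $S\setminus\{0\}$ lie in $[-\frac12,\frac12)$. The $j$-th in order of modulus has $|\lambda|\ge j/(2M)$ and contributes at most $2/|\lambda|\le4M/j$. Together they contribute at most $(4M)^{N-1}/(N-1)!\lesssim A$.

The other points of $S$ add at most $N\sum_{j\ge1}(j-\frac12)^{-2}$ to the logarithm of the product. The added points add at most $\sum_{j\ge1}\log(1+16N^2/j^2)\le4\pi N$. ∎

## 4 Mean-Square Bounds on Interpolation

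The single function $f_0$ suffices at the critical bandwidth. Above it we use the average
$$f=\frac1M\sum_{j=0}^{M-1}f_{j/M},$$
which takes the same values on $S$. Averaging helps because two of the $f_\tau$ with well-separated parameters cannot both be nearly as large as possible at the same place.

**Theorem 4.** *a.* $\displaystyle\int|f_0(x+i)|^2\,|x+i|^{2/M}dx\lesssim A^2$.

*b. We have $|f(x+i)|\lesssim A$ for $|x|\le2$. For $d\ge2$,*
$$\int_{d\le|x|\le2d}|f(x+i)|^2dx\lesssim A^2\Big(1+\frac dL\Big)\Big(1+\frac Ld\Big)^{1/6}d^{-2/M}\Big(\frac1M+\frac1{\log d}\Big).$$

**Proof.** *Part a.* Let $\beta=1-1/M\ge2/3$. On each half-line $|\Phi|$ stays in one coset of $\mathbb L$. Hence $\{|\Phi|\}$ takes its values there in an interval $[c_\pm,c_\pm+\beta]$ with $c_\pm\ge0$. By (2),
$$\psi_0=\mathrm{const}-\tfrac12(\beta+c_++c_-)\operatorname{sgn}+v,\qquad|v|\le\beta/2 .$$
Thus $U\psi_0(x+i)\le-\beta\log|x+i|+Uv(x+i)$. By Lemma 7, the integrand is $\lesssim A^2|x+i|^{-4\beta}e^{2Uv(x+i)}$. Apply Lemma 4 with $d=1$, noting that $Uv(i)=0$.

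*Part b.* The bound for $|x|\le2$ follows from Lemmas 7 and 3b. Replacing $\Phi(t)$ by $-\Phi(-t)$ preserves properties (a) and (b) of Lemma 6 and changes $U\psi_\tau(x+i)$ into $U\psi_\tau(-x+i)$. So we need only treat $d\le x\le2d$.

Fix $\tau,\tau'\in[0,1]$ and let $\psi=\frac12(\psi_\tau+\psi_{\tau'})$. By (2), $|\psi|\le1$ and $\operatorname{sgn}(t)\psi(t)\le\rho(t)$. We verify the last hypothesis of Lemma 5 in two ways.

First, $\psi_\tau$ takes its values in a single coset of $\mathbb L$. For $t>0$, let $u_\tau(t)$ be the largest element of this coset not exceeding $\tau\rho(t)$. Then $u_\tau$ is nondecreasing. Since $\tau\rho-1<\psi_\tau\le\tau\rho$, we have
$$u_\tau-1+1/M\le\psi_\tau\le u_\tau .$$
So the hypothesis holds with $\beta=1-1/M$ and $u=\frac12(u_\tau+u_{\tau'}-\beta)$.

Second, for real $a$ and $0\le\eta\le1/2$,
$$\eta\le\{a\}+\{a+\eta\}\le2-\eta .\tag{4}$$
Indeed, the sum is $2\{a\}+\eta$ if $\{a\}<1-\eta$, and otherwise it lies in $[1-\eta,1+\eta)$. Put $r=\rho(d/2)\le 1/4$. For $t\ge d/2$, apply (4) to the fractional parts in (2), with $\eta=|\tau-\tau'|\rho(t)\ge r|\tau-\tau'|$. This shows that the hypothesis holds with $\beta=1-r|\tau-\tau'|$ and $u=\frac12(\tau+\tau')\rho-\frac12$.

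Let $g(\eta)=d^{-2\max(1/M,\eta)}$. Lemmas 7 and 5, with the smaller of the two values of $\beta$, give
$$\int_d^{2d}|f_\tau(x+i)f_{\tau'}(x+i)|\,dx\lesssim A^2(1+d/L)\,g(r|\tau-\tau'|).$$
Since $g$ is nonincreasing,
$$\frac1{M^2}\sum_{j,j'}g\Big(\frac{r|j-j'|}M\Big)\le\frac{g(0)}M+\frac2r\int_0^\infty g\ \le\ \frac3r\,d^{-2/M}\Big(\frac1M+\frac1{\log d}\Big).$$
Finally, $1/r\le C(1+L/d)^{1/6}$. ∎

## 5 Duality with Super-Resolution

Let $\chi$ be a fixed smooth even probability density supported in $[-\frac12,\frac12]$, and put $h(z)=(\int\chi(\omega)e^{i\omega z}d\omega)^2$. Then $h(0)=1$, $h\ge0$ on $\mathbf R$, $h\ge1/2$ on $[-1,1]$, and
$$|h(z)|\le C_k(1+|z|)^{-k}e^{|y|}\quad\text{for every }k.\tag{5}$$

**Theorem 5.** *Let $\nu$ be an $(N,M)$-measure.*

*a. For $L\ge2$, $\ \|\nu\|_2\lesssim A\,\Theta_M(L)\,\|\hat\nu\|_{[\pi N+1/L]}$.*

*b. For $n\ge1$, $\ \nu_n^*\lesssim A\,n^{-1/M}\|\hat\nu\|_{[\pi N]}$.*

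**Proof.** Write $\nu=\sum_{s\in S}a_s\delta_s$ and $W=\pi N+1/L$. Define
$$V(x)=\frac1{2\pi}\int_{-W}^We^{\omega}\,\hat\nu(-\omega)\,e^{-i\omega x}d\omega .$$
Then $\|V\|_{L_2}\le e^W\|\hat\nu\|_{[W]}\lesssim\|\hat\nu\|_{[W]}$.

For $s\in S$, let $F_s$ be either of the functions $f$, $f_0$ constructed from the set $S-s$, and put
$$g_s(z)=F_s(z-s)\,h\big((z-s)/L\big).$$
By (5) and the Paley–Wiener theorem, $\hat g_s$ is smooth and supported in $[-W,W]$. The transform of $g_s(\cdot+i)$ is $e^{-\omega}\hat g_s(\omega)$. Therefore
$$a_s=\int g_s\,d\nu=\frac1{2\pi}\int_{-W}^W\hat g_s(\omega)\hat\nu(-\omega)\,d\omega=\int g_s(x+i)V(x)\,dx .\tag{6}$$

*Part a.* Use $F_s=f$. Split the last integral into the region $|x-s|\le2$ and the regions $d\le|x-s|\le2d$, for $d=2,4,8,\dots$. Let $c_1,c_2,c_4,\dots$ be the suprema over $s$ of the $L_2$ norms of $g_s(\cdot+i)$ on these regions. By the Cauchy–Schwarz inequality,
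$$|a_s|\le\sum_{d=1,2,4,\dots}c_d\Big(\int_{|x-s|\le2d}|V|^2\Big)^{1/2}.$$
Each $x$ lies within $2d$ of at most $5Nd$ points of $S$. So Minkowski's inequality gives
$$\|\nu\|_2\lesssim\|V\|_{L_2}\sum_d d^{1/2}c_d .$$

We have $c_1\lesssim A$, and $\Theta_M(L)\ge L^{1/6}(1+\log L)^{-1/2}\ge c$. For the other terms we use Theorem 4b, (5) with $k=3$, and $\frac12-\frac1M\ge\frac16$. For $2\le d\le L$ we also use $\log L/\log d\le1+2\log(L/d)$. The result is
$$d^{1/2}c_d\lesssim A\,\Theta_M(L)\cdot\begin{cases}(d/L)^{1/12}\big(1+2\log(L/d)\big)^{1/2},&2\le d\le L,\\[2pt](L/d)^2,&d>L.\end{cases}$$
The sum over dyadic $d$ is therefore $\lesssim A\,\Theta_M(L)$.

*Part b.* Use $F_s=f_0$. By (6) and Theorem 4a,
$$|a_s|^2\lesssim A^2\int|V(x)|^2\,|x-s+i|^{-2/M}dx .$$
For any $x$, the $q$-th nearest point $s\in S$ satisfies $q\le N(2|x-s|+1)\le3N|x-s+i|$. Sum over the $n$ largest atoms. Since $2/M\le2/3$,
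$$n\,(\nu_n^*)^2\lesssim A^2\|V\|_{L_2}^2\sum_{q\le n}(3N/q)^{2/M}\lesssim A^2\,n^{1-2/M}\,\|\hat\nu\|^2_{[\pi N+1/L]} .$$
The constant does not depend on $L$. Let $L\to\infty$. ∎

## 6 Nearly Extremal Measures

Start with one tight cluster of $N$ points per unit length. At each point of a sparse set $Y$, shift all later clusters slightly to the left. The resulting set is a little too dense, and it violates the window condition only near $Y$. Deleting the points near $Y$ leaves an $(N,M)$-set that carries a measure with little energy at low frequencies.

**Lemma 8.** *Let $j\ge1$ be an integer with $\theta=j/M\le1/3$. Let $Y\subset\mathbf Z$ be finite (possibly empty) or of the form $Q\mathbf Z$, with distinct points at least $20$ apart. Let $H$ be entire and nonnegative on $\mathbf R$, and put*
$$w(z)=|H(z)|\,\big|G_Y\big(x+i\max(1,|y|)\big)\big|^{-\theta}.$$
*Suppose that $0<W\le\pi N+1$ and that, in the whole plane,*
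$$w(z)=O\big((1+|z|)^{-2}e^{-(W-\pi N)|y|}\big),\tag{7}$$
*with any implied constant. Then there are an $(N,M)$-set $S$ and an $(N,M)$-measure $\nu=\sum_{s\in S}a_s\delta_s$ such that:*

*(a) each interval $[t,t+1)$ at distance more than $2$ from $Y$ contains $N$ points of $S$;*

*(b) $|a_s|\approx A\,w(s)$ for $s\in S$;*

*(c) $\|\hat\nu\|_{[W]}^2\lesssim\sum_{\xi\in Y}\sup_{|z-\xi|\le3}w(z)^2$;*

*(d) each interval $[t,t+1)$ contains at most $R$ positive and at most $R$ negative atoms.*

**Proof.** *The zero set.* For $b\in\mathbf Z$ and $0\le k<N$, let
$$v_k(b)=\frac1M\Big(k+\Big\lfloor\frac{jb+k}N\Big\rfloor\Big).$$
These points of $\mathbb L$ are nondecreasing in $b$ and strictly increasing in $k$. They satisfy
$$v_{N-1}(b)-v_0(b)\le N/M<1,\qquad\sum_kv_k(b)=\theta b+\mathrm{const}.$$
The second relation is Hermite's identity $\sum_k\lfloor(m+k)/N\rfloor=m$.

Let $n_Y$ be an integer-valued counting function of $Y$, and let $Z$ be the multiset with counting function
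$$n(t)=\sum_{k=0}^{N-1}\big\lfloor t+v_k(n_Y(t))\big\rfloor .$$
On the component of $\mathbf R\setminus Y$ where $n_Y=b$, the multiset $Z$ agrees with the periodic set $\bigcup_k(\mathbf Z-v_k(b))$. That set has $N$ simple points per period, all in $\mathbb L$.

We can write $n(t)=Nt+\theta n_Y(t)+B(t)+\mathrm{const}$, where
$$B(t)=\sum_k\big(\tfrac12-\{t+v_k(n_Y(t))\}\big).$$
Here $|B|\le N/2$, so a closed unit interval contains at most $3N$ points of $Z$. Since $Y\subset\mathbf Z$, the function $B$ has mean zero between consecutive integers, and so it has a primitive bounded by $N$.

Let $G$ be $G_Z$ multiplied by a unimodular constant that makes it real on $\mathbf R$. Lemma 3, applied to $Z$ and to $Y$, gives
$$|G(z)|\approx e^{\pi N|y|}\,|G_Y(z)|^\theta,\qquad|y|\ge1.\tag{8}$$
The function
$$\log|G(x+i)/G(x)|=\sum_{\lambda\in Z}\tfrac12\log\big(1+(x-\lambda)^{-2}\big)$$
has integral at most $3\pi N$ over any unit interval. So every unit interval contains a point where it is at most $10N$; call such points *good*. By (8) and monotonicity in $|y|$,
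$$|H(z)/G(z)|\lesssim w(z)\,e^{-\pi N|y|}\quad\text{if }|y|\ge1\text{ or }x\text{ is good}.\tag{9}$$

*The measure.* For $\xi\in Y$ choose good points $x_\xi^-\in[\xi-2,\xi-1]$ and $x_\xi^+\in[\xi+1,\xi+2]$. Define
$$S=Z\setminus\bigcup_{\xi\in Y}[x_\xi^-,x_\xi^+],\qquad a_s=H(s)/G'(s).$$
The points of $S$ in an interval $[t,t+1)$ belong to one periodic piece and are consecutive simple zeros of $G$. Hence $S$ is an $(N,M)$-set satisfying (a). The sign of $G'$ alternates along these zeros, which gives (d).

For $s\in S$,
$$\frac{|G(s+i)|}{|G'(s)|}=\prod_{\lambda\in Z,\ \lambda\ne s}\big(1+(s-\lambda)^{-2}\big)^{1/2}.$$
The distance from $s$ to $Y$ exceeds $1$, so $N-1$ other points of $Z$ lie within $N/M$ of $s$. The product is therefore at least $A$. It is $\lesssim A$ by the count in Lemma 7: the interval $[s-\frac12,s+\frac12)$ contains exactly $N-1$ other zeros, all simple and in $\mathbb L$, and every other unit interval contains at most $3N$. With (8) this proves (b). By (7), the $a_s$ are summable.

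*The transform.* Let $|\omega|\le W$. Integrate $H(z)e^{-i\omega z}/G(z)$ around the rectangle whose horizontal sides are at $y=\pm T$ and whose vertical sides pass through good points $\pm T+O(1)$ outside the deleted intervals. By (7) and (9), the integral tends to $0$ as $T\to\infty$. The residue theorem gives
$$\hat\nu(\omega)=-\sum_{\xi\in Y}\frac1{2\pi i}\oint_{\Gamma_\xi}\frac{H(z)}{G(z)}e^{-i\omega z}dz,$$
where $\Gamma_\xi$ is the boundary of $[x_\xi^-,x_\xi^+]\times[-1,1]$. The series converges uniformly for $|\omega|\le W$.

Let $\|g\|_{[W]}=1$ and $\varphi(z)=\int_{-W}^Wg(\omega)e^{-i\omega z}d\omega$. By (9),
$$\Big|\int_{-W}^Wg\,\hat\nu\Big|\lesssim\sum_{\xi\in Y}\ \sup_{|z-\xi|\le3}w\ \sup_{|z-\xi|\le3}|\varphi| .$$
The discs $|z-\xi|\le4$ are disjoint. So subharmonicity and Plancherel's theorem give
$$\sum_{\xi\in Y}\sup_{|z-\xi|\le3}|\varphi|^2\le C\iint_{|y|\le4}|\varphi|^2\,dx\,dy\le Ce^{8W}\lesssim1 .$$
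The Cauchy–Schwarz inequality now yields (c). ∎

Two choices of $Y$ show that both parts of Theorem 5 are sharp.

**Theorem 6.** *a. There is an absolute constant $L_0\ge 2$ such that, for each $L\ge L_0$, some nonzero $(N,M)$-measure satisfies*
$$\|\nu\|_2\gtrsim A\,\Theta_M(L)\,\|\hat\nu\|_{[\pi N+1/L]} .$$

*b. For each $n_0\ge 1$, some $(N,M)$-measure satisfies $\|\hat\nu\|_{[\pi N]}\lesssim1$ and $\nu_n^*\gtrsim A\,n^{-1/M}$ for all $n\le n_0$.*

**Proof.** *Part a.* Take
$$j=\max(1,\lfloor M/\log L\rfloor),\quad Q=\lfloor\theta L\rfloor,\quad Y=Q\mathbf Z,\quad H(z)=h(z/L).$$
Then
$$\max\Big(\frac1M,\frac1{2\log L}\Big)\le\theta\le\max\Big(\frac1M,\frac1{\log L}\Big).\tag{10}$$
For $L_0$ large, this gives $\theta\le1/3$ and $20\le Q\le L/3$.

Here $|G_Y(z)|=|\sin(\pi z/Q)|/\sinh(\pi/Q)$. Since $\pi\theta/Q\ge2/L$, condition (7) holds with $W=\pi N+1/L$. Also $|G_Y|\ge1$ for $|y|\ge1$, and $|G_Y(x+i)|\le\coth(\pi/Q)\le Q$.

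By (c) and (5), $\|\hat\nu\|_{[W]}^2\lesssim L/Q$. By (a), at least $cL$ points of $S$ lie in $[-L,L]$, and at each of them $w\ge Q^{-\theta}/2$. Hence $\|\nu\|_2^2\gtrsim A^2LQ^{-2\theta}$, and so $\|\nu\|_2^2\gtrsim A^2Q^{1-2\theta}\|\hat\nu\|^2_{[W]}$. Finally, by (10),
$$Q^{1-2\theta}\ge\tfrac12\theta L^{1-2\theta}\ge\tfrac12e^{-2}\,\theta L^{1-2/M}\ge c\,\Theta_M(L)^2 .$$

*Part b.* Take $j=1$, $H=1$, $Q=n_0+20$, and
$$Y=\{0,Q\}\cup\{Q',2Q',\dots,2MQ'\}$$
with $Q'$ a large integer. As $\theta\cdot\#Y\ge2$, condition (7) holds with $W=\pi N$.

Let $Q'\to\infty$. Then $|G_Y(z)|\to|z|\,|z-Q|/|i-Q|$ locally uniformly. This limit is at least $1/2$ when $|y|\ge1$ and $x$ is within $3$ of $0$ or $Q$. When $|y|\ge1$ and $x$ is within $3$ of another point of $Y$, we have $|G_Y(z)|\ge c(M,Q)\,Q'$ with $c(M,Q)>0$. So for large $Q'$ the sum in (c) is at most $4$.

For large $Q'$ and $1\le q\le n_0$, the interval $[q+2,q+3)$ contains a point $s\in S$, and $w(s)\ge\frac12(q+4)^{-1/M}$ there. Now apply (b). ∎

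## 7 Proofs for Section 1

Put $\ell=M\Delta$, so that $\ell\approx1$. If the dilation of Lemma 2 takes $\mu_1-\mu_2$ to $\nu$, then the masses of the atoms are unchanged and
$$\|\hat\mu_1-\hat\mu_2\|_{[\Omega]}=\ell^{-1/2}\|\hat\nu\|_{[W]},\qquad W=\ell\,\Omega .\tag{11}$$
The bandwidths $\Omega_c$ and $\pi/\Delta$ correspond to $W=\pi N$ and $W=\pi M$.

### 7.1 Main Result

Let $K_M(W)$ be the supremum of $\|\nu\|_2/\|\hat\nu\|_{[W]}$ over nonzero $(N,M)$-measures. By (11), Theorem 1 is equivalent to
$$K_M(W)\approx W^{-1/2}(M/W)^{N-1}\,\Theta_M(X),\qquad X=\frac W{W-\pi N},\tag{12}$$
for $\pi N<W\le\pi M$. Differentiation shows that $|d\log\Theta_M/d\log X|\le1/2$. Hence $X\approx X'$ implies $\Theta_M(X)\approx\Theta_M(X')$.

*Case 1: $W=\pi N+1/L$ with $L\ge L_0$.* Here $X=WL\approx L$ and $W^{-1/2}(M/W)^{N-1}\approx A$. So (12) follows from Theorems 5a and 6a.

*Case 2: $W>\pi N+1/L_0$.* Here $1\le X\le1+\pi NL_0$, so $\Theta_M(X)\approx1$. For the lower bound we take, as in [8], the finite difference
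$$\nu=\sum_{k=0}^{N-1}(-1)^k\binom{N-1}k\delta_{k/M}.\tag{13}$$
It has $\|\nu\|_2\ge1$, and $|\hat\nu(\omega)|\le(W/M)^{N-1}$ for $|\omega|\le W$. This gives the lower bound in (12).

If $W\le2\pi N$, the upper bound follows from $K_M(W)\le K_M(\pi N+1/L_0)\lesssim A$.

If $2\pi N<W\le\pi M$, put $M'=\lceil2\pi NM/W\rceil$. Then $2N\le M'\le M$ and $M'\le4\pi NM/W$. Dilation by $M/M'$ turns an $(N,M)$-measure $\nu$ into an $(N,M')$-measure $\nu'$, and
$$\|\hat\nu'\|_{[2\pi N]}\le(M'/M)^{1/2}\|\hat\nu\|_{[W]} .$$
The bound just proved, with $M'$ in place of $M$, gives
$$K_M(W)\lesssim(M'/M)^{1/2}(M'/N)^{N-1}\lesssim W^{-1/2}(M/W)^{N-1}.\qquad∎$$

### 7.2 Proof of Theorem 2

Parts a and b follow from (11), Theorems 5b and 6b, and $A\approx\Delta^{1-2R}$. For the lower bound in part b, let $n_0\to\infty$.

For part c we have $W<\pi N$. Apply Lemma 8 with $j=1$, $Y=\emptyset$ and $H(z)=h(\delta z)$, where $\delta=\min(1,\pi N-W)$. The measure obtained is nonzero, by (a) and (b) on $[0,1)$. By (c), its transform vanishes on $[-W,W]$. Its multiples show that the modulus is infinite. ∎

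### 7.3 Proof of Theorem 3

In this subsection constants may depend on $R$ and $\Delta$. Let $\theta=1/M$ and $Q=\lceil20\,\epsilon^{-1/(1-\theta)}\rceil$. Both $Q^{-1/2}$ and $\epsilon Q^{1/2-\theta}$ have order $\epsilon^{M/(2M-2)}$.

Let $\nu=\mu_1-\mu_2$ be a competitor in the modulus. By Theorem 2a and $\|\nu\|_1\le2$, we have $\nu_n^*\le\min(C\epsilon n^{-\theta},2/n)$. Splitting the sum at $n=Q$ gives
$$\|\nu\|_2^2\le C\epsilon^2Q^{1-2\theta}+4/Q,$$
which is the upper bound.

For the lower bound, apply Lemma 8 with $j=1$, $H=1$, $W=\pi N$ and $Y=\{0,Q,\dots,(2M-1)Q\}$. Condition (7) holds because $\theta\cdot\#Y=2$. For $|y|\le3$, separate the factor of $G_Y$ that belongs to the nearest point of $Y$. This shows that $w(z)$ is comparable, uniformly in $Q$, to
$$\big(1+\operatorname{dist}(x,Y)\big)^{-\theta}\,(1+|x|/Q)^{\theta-2}.$$
Hence
$$\|\hat\nu\|_{[\pi N]}\le C,\qquad\|\nu\|_1\le CQ^{1-\theta},\qquad\|\nu\|_2\ge c\,Q^{1/2-\theta}.$$
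Multiply $\nu$ by a small constant times $\epsilon$, and undo the dilation. By (d), the positive and negative parts of the result lie in $\mathcal S_1$. Their transforms differ by at most $\epsilon$ in $L_2[-\Omega_c,\Omega_c]$, and their $l_2$ distance is at least $c\,\epsilon Q^{1/2-\theta}$. ∎

**Remark.** Every lower bound above uses either (13) or a measure from Lemma 8. In both cases the positive and negative parts belong to $\mathcal S(R,\Delta)$ after dilation. This proves the assertion in Section 1.4 about nonnegative measures.

### 7.4 Proof of Lemma 1

Consider a rule that returns some member of $\mathcal M$ whose transform is within $\epsilon$ of the data. By the triangle inequality, its error is at most $\Lambda_p(2\epsilon)$.

Conversely, if $\|\hat\mu_1-\hat\mu_2\|_{[\Omega]}\le2\epsilon$, then the data $\frac12(\hat\mu_1+\hat\mu_2)$ can arise from either measure. Any rule then errs by at least $\frac12\|\mu_1-\mu_2\|_p$ on one of them. ∎

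## 8 Proofs for Section 2

### 8.1 Proof of Lemma 2

A half-open interval of length $R$ contains at most $M$ sites. Since $(M-1)\Delta<R$, any $M$ consecutive sites lie in such an interval. So $\mathcal S(R,\Delta)$ is defined by having at most $R$ atoms among any $M$ consecutive sites, and a difference of two members has at most $2R$.

Conversely, given a measure with at most $2R$ atoms among any $M$ consecutive sites, assign its atoms alternately, in their order on the line, to $\mu_1$ and to $-\mu_2$. ∎

### 8.2 Proof of Lemma 3

For $z$ in a compact set and $|\lambda|$ large, the logarithm of a factor is $(i-z)/\lambda+O(\lambda^{-2})$. The sum $\sum_{|\lambda|>1}\lambda^{-2}$ is finite. Also
$$\sum_{1<|\lambda|\le T}\frac1\lambda=\int_{1<|t|\le T}\frac{d\gamma(t)}t,$$
which converges as $T\to\infty$, by integration by parts. So the product converges locally uniformly and has the stated zeros. The modulus of each factor increases with $|y|$.

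Let $k(t)=\log(|t-z|/|t-i|)$, which is $O(1/|t|)$ at infinity. Then $\log|G_Z(z)|=\lim\int_{-T}^Tk\,dn$. We have
$$\int_{-T}^Tk\,dt\to\frac12\int\log\frac{t^2+y^2}{t^2+1}\,dt=\pi(|y|-1),\qquad\int_{-T}^Tk\,d\gamma\to-\int\gamma k'\,dt=U\gamma(z).$$
This proves (1). The two special values come from $Z=\emptyset$ and $Z=\{0\}$.

Now let $|y|\ge1$. For $|t|\ge2|z|+2$ the kernel of $U$ has modulus at most $C(1+|z|)/t^2$. Over the remaining interval, the modulus of each of its two terms has integral at most $C\log(2+|z|)$. Finally, each term has total variation at most $2$ in $t$, so integration by parts gives the bound $4b$. ∎

### 8.3 Proof of Lemma 4

In the upper half-plane define
$$F(z)=\exp\left(\frac1\beta\int v(t)\Big[\frac t{1+t^2}-\frac1{t-z}\Big]dt-\frac{Uv(id)}\beta\right).$$
Then $|F(z)|^{\beta}=e^{Uv(z)-Uv(id)}$, so $|F(id)|=1$. The imaginary part of the exponent has modulus at most $\frac12\int y|t-z|^{-2}dt=\pi/2$. Thus $\Re F\ge0$.

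The Herglotz representation, based at the point $id$, gives a positive measure $\sigma$ on $\mathbf R\cup\{\infty\}$, of mass $\Re F(id)\le1$, with
$$F(z)=i\,\Im F(id)+\frac1{id}\int\Big(z+\frac{d^2+z^2}{t-z}\Big)d\sigma(t).$$
For $z=x+i$ we have $|z|^2\le d^2+x^2$, and so
$$\frac{d\,|F(x+i)|}{d^2+x^2}\le\frac2{|x+i|}+2\int_{\mathbf R}\frac{d\sigma(t)}{|x+i-t|}.$$
By Minkowski's inequality, the $L_{2\beta}$ norm of the right side is at most four times that of $|x+i|^{-1}$. This is bounded by an absolute constant, because $4/3\le2\beta\le2$. ∎

### 8.4 Proof of Lemma 5

Let $J=[d/2,4d]$, $x\in[d,2d]$ and $P(t)=t/(1+t^2)$. The kernel of $U$ at $x+i$ is $P(t)+P(x-t)$. Write
$$\psi=\psi1_{J^c}+u1_J+v,\qquad v=(\psi-u)1_J .$$

For $|t|<d/2$ we have $\psi(t)P(t)\le\rho(t)/|t|$ and $|P(x-t)|\le2/d$. So this range contributes to $U\psi(x+i)$ at most
$$2+2\int_0^d\frac{\rho(t)}t\,dt\le5+\tfrac12\log(1+d/L).$$
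For $t\le-d/2$ or $t>4d$, the kernel has modulus at most $8d/t^2$. These ranges contribute at most $C$.

On $J$ we have $|u|\le3/2$, so $\int_J|uP|\le C$. Since $u$ is nondecreasing, $(u(t)-u(x))P(x-t)\le0$. Hence
$$\int_Ju(t)P(x-t)\,dt\le u(x)\log\frac{|x+i-d/2|}{|x+i-4d|}\le C .$$

Altogether,
$$e^{2U\psi(x+i)}\le C(1+d/L)\,e^{2Uv(x+i)}.$$
Since $v$ is supported in $J$, we have $|Uv(id)|\le C$. Apply Lemma 4, noting that $d/(d^2+x^2)\ge1/(5d)$ on $[d,2d]$. ∎

## 9 Discussion

### 9.1 The Optimal Constant

Section 9.1 of [8] asks for the exponent of $\Delta$ in the minimax error. Theorem 1 gives the dependence on $\Delta$ and $\Omega$ jointly. It leaves a factor $C^R$ undetermined, and we have not tried to optimize $C$. We do not know whether $(\Omega-\Omega_c)^{1/2-1/M}\Lambda_2$ has a limit as $\Omega\downarrow\Omega_c$. As in [8], the results concern optimal recovery and do not supply an efficient algorithm.

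### 9.2 Relation to Other Work

The plan of enlarging the support to the zero set of an entire function, mollifying, and arguing by duality is that of [8], and goes back to Beurling [5]. Auxiliary nodes also play a central role in [6]. In [8] each point is balanced by a mirror image, which doubles the density. The completion in Section 3 raises the density only to the critical value.

Theorem 2a with $n=1$ is an analogue, for clustered nodes and $L_2$ noise, of the endpoint inequality of Ingham [11]. The use of integer parts in $f_0$ was suggested by that inequality and by Mordell's proof of it [16]. Exponentiating the Cauchy integral of a bounded function to obtain a function of positive real part, as in Lemma 4, is a classical device in the theory of conjugate functions [19]. Formula (1), and the construction of measures with a spectral gap from residues of $1/G$, are also classical; see [12]. Shifted half-lattices already appear in Ingham's counterexample at the critical length [10].

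The steps specific to this paper are the quantized shortfall of Lemma 6, the averaging in Theorem 4, and the configurations of Lemma 8.

### 9.3 The Role of the Lattice Constraint

Away from the threshold, the lattice matters only through the minimum separation it provides. Near the threshold it also restricts how the clusters can drift. In the proof of Theorem 6a, shifts of total size $\theta$ produce a squared amplification of order at least $A^2\theta L^{1-2\theta}$. This expression is largest at $\theta=1/(2\log L)$, but the lattice forces $\theta\ge1/M$. The two regimes of Section 1.5 correspond to whether this constraint binds, and Theorem 5 shows that no other configuration is worse by more than a factor $C^R$.
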